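\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ph}{\varphi}
\newcommand{\tph}{\tilde{\varphi}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Ipm}{\mathsf{I}_{\pm}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
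\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal a posteriori error estimation for fully reduced models of parametrized optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kleikamp and Renelt proved the reliability of an error estimator for fully reduced models of time-varying linear-quadratic optimal control problems with terminal penalty. Their bound contains a constant that is unknown in practice, and they left its efficiency open. We determine the best upper and lower error bounds that can be deduced from the following data: the action of the system operators on a reduced space, a one-sided bound for the state operator, and norm bounds for the control and output terms. For bounded, parameter-separable operators, the errors of all full order models sharing these data fill an interval. Its squared endpoints are obtained exactly from two convex programs whose size does not depend on the state dimension, and every feasible point of these programs gives a reliable bound. The result covers the final time adjoint and the control, and it requires no smallness of the residuals. For a known finite-dimensional output operator we also characterize the closure of the set of possible final time adjoints. In an explicit example the resulting bound equals the true error, while the earlier estimator exceeds it by an arbitrarily large factor. The example also shows that no reliable estimator based on these data has an efficiency constant determined by them.
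\end{abstract}

\section{Introduction}

A reduced order model for a parametrized optimal control problem can only be trusted if it comes with an error bound. In a many-query setting, the cost of this bound must not depend on the dimension of the state space. The bound can therefore use only a small part of the full order model, and it is natural to ask how sharp it can be under this restriction.

We study this question for linear-quadratic problems with a terminal penalty, whose solution is determined by the adjoint state at final time. Reduced bases for this state go back to~\cite{LZ}, see also~\cite{KLM}. They were combined with a reduction of the dynamics in~\cite{FIV}. Kleikamp and Renelt~\cite[Theorem~2]{KR} derived a reliable estimator for the combined model in the time-varying case, building on~\cite{HO}. Their estimator is a sum of residual terms multiplied by a bound~$\gamma$ for the inverse of a full order operator. In their experiment $\gamma$ is chosen empirically. They point out that an efficiency result is missing, and they give no lower bound for the error.

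For parabolic problems with tracking functionals, online bounds based on coercivity and dual norms of residuals are available in~\cite{KG,DG,AKV}. Two-sided bounds for the final time adjoint~\cite{KLM,KLMu} and for the control~\cite{KV} are known as well, but they require full order solves. In~\cite[Remark~7]{KV} it is noted that no offline-online version of the lower bound appears to be available. To our knowledge, none of these estimators has been shown to make the best use of its data.

Defining the best bound as a worst case over all objects consistent with given data is the viewpoint of optimal recovery~\cite{GW}. It appears in data-driven model reduction in~\cite{BBSC}. Our method is closest to performance estimation~\cite{DT,THG}, where Gram matrices and interpolation conditions turn such a worst case into a convex problem. That technique was extended to linear operators in~\cite{BHG} and recently applied to linear-quadratic regulators in~\cite{CBH,PELQR}. We also use dissipation inequalities, which give sufficient conditions in the robustness analysis of time-varying systems~\cite{SMMAP}, and Kre\u{\i}n's extremal extensions of positive operators~\cite{Krein}. The new step is to prove that for the reduction error in continuous time, one $2\times2$ Gram matrix per time instant, together with projections onto a fixed small space, describes the worst case without loss.

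This paper makes three contributions.
\begin{enumerate}
\item In the setting of~\cite{KR}, we remove $\gamma$ from all terms caused by the system reduction and replace it by an explicit number in the remaining term (Lemma~\ref{lem:res}).
\item Given a one-sided bound for the state operator and separable operators (Assumption~\ref{ass}), we obtain the smallest upper bound and the largest lower bound that the online data allow (Theorem~\ref{thm:main}). This is our main result. Theorem~\ref{thm:output} gives its counterpart for a known finite-dimensional output operator.
\item We show that the gain over~\cite{KR} can be arbitrarily large, and that efficiency with a constant determined by the online data is impossible (Section~\ref{sec:example}).
\end{enumerate}
Optimality always refers to the online data of Definition~\ref{def:comp}. It is not claimed against estimators that use further knowledge, such as the norm of the state operator, its regularity in time, or the rank of the control operator. Computing the optimal bounds requires an optimization and is more expensive than evaluating residual norms. We report no numerical experiments.

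Section~\ref{sec:problem} introduces the problem. Section~\ref{sec:reduced} contains the residual-based estimate and specifies the online data. The optimal estimators are derived in Section~\ref{sec:optimal}, followed by the example in Section~\ref{sec:example} and an outlook in Section~\ref{sec:conclusion}. The worst-case models are constructed in Appendix~\ref{app}.

\section{Parametrized linear time-varying systems and optimal control}\label{sec:problem}

We first recall the optimality system and then bound the inverse of the operator that determines the final time adjoint state.

\subsection{Problem setting and optimality system}

Let $X$, $U$ and $Y$ be real Hilbert spaces, each identified with its dual. All operators are bounded, and time-dependent operators are of class $L^\infty$ on $[0,T]$. Relations between them hold for almost all times. The order of self-adjoint operators is denoted by $\preceq$. All data may depend on a parameter $\mu$, which we fix and omit.

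The problem is to minimize
\[
\frac12\norm{C(x(T)-x^T)}^2+\frac12\int_0^T\ip{Ru}{u}\dd t
\qquad\text{subject to}\qquad \dot x=Ax+Bu,\quad x(0)=x^0,
\]
where $R(t)$ is self-adjoint and uniformly positive definite. Put $N\coloneqq BR^{-1}B^*$ and $M\coloneqq C^*C$, and let $c,m>0$ satisfy
\begin{equation}\label{eq:cm}
0\preceq N(t)\preceq cI,\qquad 0\preceq M\preceq mI.
\end{equation}
By~\cite[Theorem~1]{KR}, the optimal control is $u^*=-R^{-1}B^*\ph^*$, where $(x^*,\ph^*)$ solves
\begin{gather}
\dot x=Ax-N\ph,\qquad -\dot\ph=A^*\ph,\qquad x(0)=x^0,\label{eq:dyn}\\
\ph(T)=M(x(T)-x^T).\label{eq:term}
\end{gather}
We call $(A,N,M)$ the \emph{model}. Every triple satisfying~\eqref{eq:cm} comes from a control problem, since one can take $B=N^{1/2}$, $R=I$ and $C=M^{1/2}$.

An invertible mass operator $E$ in front of $\dot x$, as in~\cite{KR}, is removed by taking $Ex$ as the new state. This replaces $A$ by $AE^{-1}$ and $C$ by $CE^{-1}$. It changes neither the adjoint state nor the control, and all constants then refer to the transformed system.

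\subsection{Optimal final time adjoint states}

Let $\Psi(t,s)$ be the state transition operator of $A$, and let $C_1\ge\norm{\Psi(t,s)}$ for $0\le s\le t\le T$. The Gramian $\Lambda\coloneqq\int_0^T\Psi(T,t)N(t)\Psi(T,t)^*\dd t$ satisfies $0\preceq\Lambda\preceq C_1^2cT\,I$. Every solution of~\eqref{eq:dyn} has $x(T)=\Psi(T,0)x^0-\Lambda\ph(T)$. Hence~\eqref{eq:term} is equivalent to
\begin{equation}\label{eq:lin}
(I+M\Lambda)\ph^*(T)=M\big(\Psi(T,0)x^0-x^T\big).
\end{equation}
In~\cite{KR}, invertibility of $I+M\Lambda$ and a bound $\gamma$ for its inverse are assumed. Neither assumption is needed.

\begin{lemma}[Explicit stability constants]\label{lem:stab}
Let $\kappa\coloneqq mcC_1^2T$. The operator $I+M\Lambda$ is invertible, and
\[
\norm{(I+M\Lambda)^{-1}M}\le m,\qquad \norm{(I+M\Lambda)^{-1}}\le\gamma_0\coloneqq\sqrt{1+\kappa/4}.
\]
\end{lemma}
\begin{proof}
Let $S=I+M^{1/2}\Lambda M^{1/2}\succeq I$. The inverse of $I+M\Lambda$ is $I-M^{1/2}S^{-1}M^{1/2}\Lambda$, and $(I+M\Lambda)^{-1}M=M^{1/2}S^{-1}M^{1/2}$. This gives the first bound.

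For $v\in X$ put $y=\Lambda v$ and $a=\frac m2\norm y$. Then $\norm{My-\frac m2y}\le a$ and $\norm y^2\le\frac\kappa m\ip yv$. The latter implies $\norm{v+\frac m2y}^2\ge\norm v^2+(1+4/\kappa)a^2$. Since $\gamma_0^{-2}+(1+4/\kappa)^{-1}=1$, the Cauchy--Schwarz inequality in $\R^2$ yields
\[
\gamma_0^{-1}\norm v+a\le\norm{v+\tfrac m2y}\le\norm{v+M\Lambda v}+a.\qedhere
\]
\end{proof}

\section{Fully reduced model and its online data}\label{sec:reduced}

The fully reduced model of~\cite{KR} returns an approximate final time adjoint $p$ and absolutely continuous reduced trajectories $\tx$ and $\tph$. The reduced control is $\tilde u=-R^{-1}B^*\tph$. Our analysis does not depend on how $p$, $\tx$ and $\tph$ were computed. We estimate the errors
\[
e_T\coloneqq\norm{\ph^*(T)-p},\qquad
e_u\coloneqq\Big(\int_0^T\ip{N(\ph^*-\tph)}{\ph^*-\tph}\dd t\Big)^{1/2}.
\]
The second one is the $R$-weighted $L^2$-norm of $u^*-\tilde u$.

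\subsection{Residual-based a posteriori error estimation}

With the residuals $r_{\rm pr}\coloneqq A\tx-N\tph-\dot{\tx}$ and $r_{\rm ad}\coloneqq A^*\tph+\dot{\tph}$, define
\begin{gather*}
\hat\eta\coloneqq\norm{M(\tx(T)-x^T)-p},\qquad
\Delta^{\rm ad}(t)\coloneqq C_1\norm{p-\tph(T)}+C_1\int_t^T\norm{r_{\rm ad}}\dd s,\\
\Delta\coloneqq C_1\norm{x^0-\tx(0)}+C_1\int_0^T\big(\norm{r_{\rm pr}}+c\,\Delta^{\rm ad}\big)\dd t.
\end{gather*}
The bound of~\cite[Theorem~2]{KR}, in which $c$ is called $C_2$, reads
\[
e_T\le\eta^{\rm KR}\coloneqq\gamma\big(\hat\eta+\norm M\Delta^{\rm KR}\big).
\]
Here $\Delta^{\rm KR}\ge\Delta$ is obtained from $\Delta$ by estimating the free and the controlled part of $r_{\rm pr}$ separately.

\begin{lemma}[Residual-based estimator with explicit constants]\label{lem:res}
For all $p\in X$ and all absolutely continuous $\tx,\tph$ we have $e_T\le\eta^{\rm res}\coloneqq\gamma_0\hat\eta+m\Delta$. Any known $\gamma\ge\norm{(I+M\Lambda)^{-1}}$ may be used in place of $\gamma_0$.
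\end{lemma}
\begin{proof}
Let $(x_p,\ph_p)$ solve~\eqref{eq:dyn} with $\ph_p(T)=p$. As in~\cite{KR}, variation of constants gives first $\norm{\ph_p(t)-\tph(t)}\le\Delta^{\rm ad}(t)$ and then
\begin{equation}\label{eq:xp}
\norm{x_p(T)-\tx(T)}\le\Delta.
\end{equation}
By~\eqref{eq:lin},
\[
(I+M\Lambda)(\ph^*(T)-p)=\big(M(\tx(T)-x^T)-p\big)+M\big(x_p(T)-\tx(T)\big).
\]
Apply Lemma~\ref{lem:stab} to each summand.
\end{proof}

\subsection{Online data and compatible models}

To compare all estimators at once, we must say what an estimator may know. The following assumption is in force from now on.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] We are given $\omega\in L^\infty(0,T)$, a number $\beta\ge0$ and operators $D(t)\succeq0$ with
\begin{equation}\label{eq:H}
H\coloneqq\omega I-\tfrac12(A+A^*)-D-\beta N\succeq0.
\end{equation}
\item[(ii)] A finite-dimensional subspace $Z\subset X$ contains $x^0$, $x^T$, $p$ and all values of $\tx$ and $\tph$.
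\item[(iii)] A finite-dimensional subspace $K\subset X$ contains $Z$, $MZ$, $A(t)Z$, $A(t)^*Z$, $N(t)Z$ and the range of $D(t)$.
\end{enumerate}
We take $C_1\coloneqq\max_{s\le t}\exp\int_s^t\omega$, which bounds $\norm{\Psi(t,s)}$ by~\eqref{eq:H}.
\end{assumption}

The basic case is $D=0$ and $\beta=0$, where $\omega$ bounds the logarithmic norm of $A$. For instance, $\omega=0$ and $C_1=1$ for the heat equation considered in~\cite{KR}. The space $Z$ is the sum of the reduced spaces and the span of the affine components of $x^0$ and $x^T$. Condition~(iii) follows from parameter-separability, see Section~\ref{sec:offline}. We write $P$ and $P_K$ for the orthogonal projections onto $Z$ and $K$. Operators on $X$ are extended by zero to larger Hilbert spaces, while $I$ always denotes the identity of the space at hand.

\begin{definition}[Online data and compatible models]\label{def:comp}
The \emph{online data} consist of the restrictions of $A(t)$, $A(t)^*$, $N(t)$ and $M$ to $Z$, together with $c,m,\omega,\beta,D$ and $x^0,x^T,p,\tx,\tph$. A model $(A',N',M')$ on a Hilbert space containing $X$ is \emph{compatible} if it satisfies~\eqref{eq:cm} and~\eqref{eq:H} and if
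\[
A'z=Az,\qquad A'^*z=A^*z,\qquad N'z=Nz,\qquad M'z=Mz\qquad\text{for all }z\in Z.
\]
Its errors $e_T$ and $e_u$ are formed with its own optimal adjoint state and with $N'$, but with the given $p$ and $\tph$. A pair $(A',N')$ is compatible if $(A',N',M)$ is.
\end{definition}

An estimator based on the online data cannot distinguish between compatible models. If it is reliable, its value must therefore bound the error of each of them.

For $S\succeq0$ let $S_Z\coloneqq SP(PSP)^\dagger PS$, where $\dagger$ denotes the pseudoinverse. This is Kre\u{\i}n's smallest positive extension of $S|_Z$. It depends only on $S|_Z$, and its range lies in $SZ$. We have $S_Z=S^{1/2}\Pi S^{1/2}$ with the orthogonal projection $\Pi$ onto $S^{1/2}Z$. Therefore $0\preceq S_Z\preceq S$, and $S_Z=S$ on $Z$. We set
\[
D_*\coloneqq D+H_Z,\qquad N_-\coloneqq N_Z,\qquad N_+\coloneqq cI-(cI-N)_Z,\qquad a_t(v)\coloneqq\omega(t)\norm v^2-\ip{D_*(t)v}{v}.
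\]
These objects are determined by the online data. Every compatible model thus satisfies
\begin{equation}\label{eq:valid}
\ip{A'v}{v}\le a_t(v)-\beta\ip{N'v}{v},\qquad N_-\preceq N'\preceq N_+.
\end{equation}
Conversely, every $N'$ between $N_-$ and $N_+$ satisfies~\eqref{eq:cm} and agrees with $N$ on $Z$, because $N_+-N_-$ vanishes on $Z$.

\begin{remark}[Coercivity and dual norms]\label{rem:energy}
The terms $D$ and $\beta N$ encode the information used in energy estimates of the kind found in~\cite{KG,DG,AKV}. Let an invertible $W\succeq0$ represent an energy inner product, and suppose that, with $\alpha,b>0$,
\[
\ip{Av}{v}\le\omega\norm v^2-\alpha\ip{Wv}{v},\qquad N\preceq bW.
\]
Then~\eqref{eq:H} holds with $\beta=\alpha/b$ and $D=(\alpha W-\beta N)_Z$. Every compatible model satisfies both inequalities with $W'=(D+\beta N')/\alpha$ in place of $W$, and $W'=W$ on $Z$. If $Z$ contains the Riesz representative $W^{-1}r$ of a residual $r$, then $\ip rv^2\le\ip{r}{W^{-1}r}\ip{W'v}{v}$. Estimates that rest only on these inequalities hence hold for all compatible models.
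\end{remark}

\section{Optimal a posteriori error estimation}\label{sec:optimal}

We introduce a family of bounds that depend on freely chosen weights. Afterwards we show that optimizing the weights gives exactly the worst case over all compatible models.

\subsection{A family of reliable bounds}

Set
\[
\rho_Y\coloneqq\sqrt m\,\big(C_1\norm{x^0}+\norm{x^T}\big),\qquad
\rho\coloneqq C_1\norm{x^0}+C_1(1+C_1cT)\sqrt m\,\rho_Y.
\]
For any compatible model, a solution of~\eqref{eq:dyn} with $\norm{\ph(T)}\le\sqrt m\rho_Y$ satisfies $\norm{x(t)}+\norm{\ph(t)}\le\rho$ for all $t$. By~\eqref{eq:lin} and Lemma~\ref{lem:stab}, this applies to the optimal solution.

For a self-adjoint operator $S$ we write
\[
[S]=[S](x,\ph)\coloneqq\begin{pmatrix}\ip{Sx}{x}&\ip{Sx}{\ph}\\ \ip{Sx}{\ph}&\ip{S\ph}{\ph}\end{pmatrix}.
\]
The \emph{moments} of a pair $(x,\ph)$ are $(\xi,\psi,G)=(P_Kx,P_K\ph,[I](x,\ph))$. If $\norm x^2+\norm\ph^2\le\rho^2$, they belong to the compact convex set
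\[
\cM\coloneqq\big\{(\xi,\psi,G):\ \xi,\psi\in K,\ G\succeq[I](\xi,\psi),\ \tr G\le\rho^2\big\}.
\]
Conversely, appending the columns of $(G-[I](\xi,\psi))^{1/2}$ to $\xi$ and $\psi$ shows that every element of $\cM$ comes from a pair in the finite-dimensional ball
\[
\mathbb B\coloneqq\big\{(x,\ph)\in(K\oplus\R^2)^2:\ \norm x^2+\norm\ph^2\le\rho^2\big\}.
\]

Fix $\sigma_u\in\R$. A \emph{weight} $w=(\pi,\lambda,\Theta)$ consists of Lipschitz functions $\pi_1,\pi_2,\pi_3\colon[0,T]\to\R$ and $\lambda_1,\lambda_2\colon[0,T]\to Z$ with
\begin{equation}\label{eq:weights}
\pi_1\ge0,\qquad\pi_2\ge0,\qquad\pi_2(0)=\pi_3(0)=0,\qquad\lambda_2(0)=0,
\end{equation}
and of a symmetric $2\times2$ matrix function $\Theta$ of class $L^\infty$ with
\[
\Theta\succeq0,\qquad\Theta+\Sigma\succeq0,\qquad\text{where}\quad
\Sigma\coloneqq\begin{pmatrix}2\beta\pi_1&\pi_1\\ \pi_1&2\beta\pi_2+2\pi_3-\sigma_u\end{pmatrix}.
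\]
To a weight we associate the following quadratic polynomials in $(x,\ph)$, with time-dependent coefficients:
\begin{align*}
\cV&\coloneqq\pi_1\norm x^2-\pi_2\norm\ph^2+2\pi_3\ip x\ph+2\ip{\lambda_1}{x}+2\ip{\lambda_2}{\ph},\\
\cF&\coloneqq\partial_t\cV+2\pi_1a_t(x)+2\pi_2a_t(\ph)+2\ip{A^*\lambda_1}{x}-2\ip{N\lambda_1+A\lambda_2}{\ph}+\sigma_u\ip{N\tph}{\tph-2\ph},\\
\cH&\coloneqq\cF+\tr(\Theta[N_+])-\tr((\Theta+\Sigma)[N_-]).
\end{align*}
Let $\cG$ be the linear span of the functions $1$, $\ip x\ph$, $\norm\ph^2$, $\ip vx$ and $\ip v\ph$ with $v\in K$. By Assumption~\ref{ass}(iii), the functions $\cV$, $\cF$, $\cH$, $[N_\pm]$ and all $g\in\cG$ depend on $(x,\ph)$ only through its moments. We also regard them as functions on $\cM$. For $g\in\cG$ define
\begin{equation}\label{eq:U}
\cU(w,g)\coloneqq\pi_1(0)\norm{x^0}^2+2\ip{\lambda_1(0)}{x^0}+\int_0^T\max_{\mathbb B}\cH(t,\cdot)\dd t+\max_{\mathbb B}\big(g-\cV(T,\cdot)\big).
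\end{equation}
This number is finite, convex in $(w,g)$ and determined by the online data.

\begin{proposition}[Reliability and completeness of the bounds]\label{prop}
Let Assumption~\ref{ass} hold and let $X_*\coloneqq X\oplus\R^3$.
\begin{enumerate}
\item[(a)] Let $(x,\ph)$ solve~\eqref{eq:dyn} for a compatible pair $(A',N')$, with $\norm{\ph(T)}\le\sqrt m\rho_Y$. Then, for every weight $w$ and every $g\in\cG$,
\[
g(x(T),\ph(T))+\sigma_u\int_0^T\ip{N'(\ph-\tph)}{\ph-\tph}\dd t\le\cU(w,g).
\]
\item[(b)] Let $g_\theta\in\cG$ be indexed by a nonempty convex set, with $\theta\mapsto g_\theta(x,\ph)$ convex for each $(x,\ph)$. Suppose that $\eta\coloneqq\inf_{w,\theta}\cU(w,g_\theta)>-\infty$. Then there are $x_T,\ph_T\in X_*$, a number $\mathcal I$, compatible pairs $(A_j,N_j)$ on $X_*$ and Lipschitz functions $x_j,\ph_j$ such that, as $j\to\infty$,
\begin{gather*}
x_j(0)\to x^0,\qquad(x_j(T),\ph_j(T))\to(x_T,\ph_T),\qquad\int_0^T\ip{N_j(\ph_j-\tph)}{\ph_j-\tph}\dd t\to\mathcal I,\\
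\norm{A_jx_j-N_j\ph_j-\dot x_j}_{L^1}+\norm{A_j^*\ph_j+\dot\ph_j}_{L^1}\to0,
\end{gather*}
and $\inf_\theta g_\theta(x_T,\ph_T)+\sigma_u\mathcal I\ge\eta$. If $A$ is self-adjoint, so are the $A_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
For~(a), put $\sN=[N'](x,\ph)$. By~\eqref{eq:dyn} and~\eqref{eq:valid},
\begin{gather*}
\tfrac{\mathrm d}{\mathrm dt}\norm x^2\le2a_t(x)-2\beta\sN_{11}-2\sN_{12},\qquad
-\tfrac{\mathrm d}{\mathrm dt}\norm\ph^2\le2a_t(\ph)-2\beta\sN_{22},\qquad
\tfrac{\mathrm d}{\mathrm dt}\ip x\ph=-\sN_{22}.
\end{gather*}
Compatibility gives $\ip{\lambda_1}{\dot x}=\ip{A^*\lambda_1}{x}-\ip{N\lambda_1}{\ph}$ and $\ip{\lambda_2}{\dot\ph}=-\ip{A\lambda_2}{\ph}$, as well as $\ip{N'(\ph-\tph)}{\ph-\tph}=\sN_{22}+\ip{N\tph}{\tph-2\ph}$. Since $\pi_1,\pi_2\ge0$, it follows that
\[
\tfrac{\mathrm d}{\mathrm dt}\cV(t,x,\ph)+\sigma_u\ip{N'(\ph-\tph)}{\ph-\tph}\le\cF-\tr(\Sigma\sN)\le\cH.
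\]
The last step uses $-\Sigma=\Theta-(\Theta+\Sigma)$ and $[N_-]\preceq\sN\preceq[N_+]$. The moments of $(x(t),\ph(t))$ lie in $\cM$, so $\cH$ and $g-\cV(T,\cdot)$ are bounded along the solution by their maxima over $\mathbb B$. By~\eqref{eq:weights}, $\cV(0,x^0,\ph(0))$ equals the first two terms in~\eqref{eq:U}. Integration over $[0,T]$ proves~(a). Part~(b) is proved in Appendix~\ref{app}.
\end{proof}

\subsection{Definition and optimality of the error estimator}

It remains to include the terminal condition~\eqref{eq:term}. For $\sigma_T\in\R$, $z_1,z_2\in Z$ and $\nu>0$ put
\begin{align*}
\chi(z;x,\ph)&\coloneqq m\ip{\ph-Mz}{x-x^T-z}-\norm{\ph-Mz}^2,\\
g_\theta(x,\ph)&\coloneqq\sigma_T\norm{\ph-p}^2+\ip{Mz_1}{x-x^T}-\ip{z_1}{\ph}+\nu\,\chi(z_2;x,\ph),
\end{align*}
where $\theta=(z_1,\nu,\nu z_2)$. Then $g_\theta\in\cG$. The function $\chi$ is convex in $z$ because $M^2\preceq mM$. Its perspective is convex too, so $g_\theta$ is convex in $\theta$. Consider the convex program
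\begin{equation}\label{eq:eta}
\eta(\sigma_T,\sigma_u)\coloneqq\inf_{w,\theta}\ \cU(w,g_\theta).
\end{equation}
We define the error estimators
\[
\eta_T^+\coloneqq\sqrt{\eta(1,0)},\quad\eta_T^-\coloneqq\sqrt{-\eta(-1,0)},\qquad
\eta_u^+\coloneqq\sqrt{\eta(0,1)},\quad\eta_u^-\coloneqq\sqrt{-\eta(0,-1)}.
\]
The next theorem shows in particular that the radicands are nonnegative.

\begin{theorem}[Optimal two-sided error estimator for the fully reduced model]\label{thm:main}
Let Assumption~\ref{ass} hold. For all $\sigma_T,\sigma_u\in\R$,
\begin{equation}\label{eq:main}
\eta(\sigma_T,\sigma_u)=\sup_{\text{compatible models}}\big(\sigma_Te_T^2+\sigma_ue_u^2\big).
\end{equation}
In particular,
\[
\eta_T^-\le\norm{\ph^*(T)-p}\le\eta_T^+\qquad\text{and}\qquad\eta_u^-\le e_u\le\eta_u^+.
\]
The values of $e_T$ over all compatible models form an interval with closure $[\eta_T^-,\eta_T^+]$, and likewise for $e_u$. These statements remain true if only models on $X\oplus\R^3$ are admitted. If $A$ is self-adjoint, one may further restrict to self-adjoint $A'$.
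\end{theorem}
\begin{proof}
Let $(x,\ph)$ be the optimal solution of a compatible model. Since $M'$ is self-adjoint and equals $M$ on $Z$, we have $\ip{Mz_1}{x(T)-x^T}=\ip{z_1}{\ph(T)}$. With $v=x(T)-x^T-z_2$ we also have
\[
\chi(z_2;x(T),\ph(T))=m\ip{M'v}{v}-\norm{M'v}^2\ge0.
\]
Thus $g_\theta(x(T),\ph(T))\ge\sigma_Te_T^2$. Proposition~\ref{prop}(a) gives ``$\ge$'' in~\eqref{eq:main}, and in particular $\eta(\sigma_T,\sigma_u)>-\infty$.

For the converse, apply Proposition~\ref{prop}(b). The infimum of $g_\theta(x_T,\ph_T)$ over $\theta$ is finite. Varying $z_1$ and letting $\nu\to\infty$ shows that
\begin{equation}\label{eq:interp}
\ip{Mz}{x_T-x^T}=\ip{z}{\ph_T}\quad\text{and}\quad\chi(z;x_T,\ph_T)\ge0\qquad\text{for all }z\in Z.
\end{equation}
Letting $\nu\to0$ gives
\begin{equation}\label{eq:large}
\sigma_T\norm{\ph_T-p}^2+\sigma_u\mathcal I\ge\eta(\sigma_T,\sigma_u).
\end{equation}

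The relations~\eqref{eq:interp} are interpolation conditions for a symmetric operator, compare~\cite{BHG}. To construct it, define $L_0,L_1\colon Z\times\R\to X_*$ by
\[
L_0(z,s)=z+s(x_T-x^T),\qquad L_1(z,s)=Mz+s\ph_T.
\]
The first relation says that $S\coloneqq L_0^*L_1$ is symmetric. Moreover $L_1^*L_1\preceq mS$. For $s\ne0$ this is the second relation at $-z/s$, and for $s=0$ it is $M^2\preceq mM$. Hence $\ker S\subset\ker L_1$. The operator $M'\coloneqq L_1S^\dagger L_1^*$ therefore satisfies $M'L_0=L_1S^\dagger S=L_1$. Also $0\preceq M'\preceq mI$, since $\norm{L_1(S^\dagger)^{1/2}}^2\le m$. So $(A_j,N_j,M')$ is compatible and $M'(x_T-x^T)=\ph_T$.

Let $\ph_j^*$ be the optimal adjoint state of this model. Apply Lemma~\ref{lem:res} to it with the approximations $x_j$, $\ph_j$ and $\ph_j(T)$. The constants $C_1,c,m$ do not depend on $j$, and all residuals tend to zero. Hence $\ph_j^*(T)-\ph_j(T)\to0$. Variation of constants then gives $\ph_j^*-\ph_j\to0$ uniformly on $[0,T]$. The errors of these models thus satisfy $e_T\to\norm{\ph_T-p}$ and $e_u^2\to\mathcal I$. Together with~\eqref{eq:large} this proves ``$\le$'' in~\eqref{eq:main}, using only models of the restricted kind.

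Finally, the compatible models on $X_*$ form a convex set, and so do those with self-adjoint $A'$. Along a segment in this set, $\Psi$, $\Lambda$ and the solution of~\eqref{eq:lin} vary continuously. Each error therefore takes all values strictly between its infimum and its supremum.
\end{proof}

\begin{corollary}[Comparison with other estimators]\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Every upper bound for $e_T$ that is valid for all compatible models is at least $\eta_T^+$. Every such lower bound is at most $\eta_T^-$. The same holds for $e_u$.
\item[(b)] We have $\eta_T^+\le\eta^{\rm res}$. If $m=\norm M$ and $\eta^{\rm KR}$ is formed with the same $C_1$ and $c$, then $\eta^{\rm res}\le\eta^{\rm KR}$ for every $\gamma\ge\gamma_0$. If $\hat\eta=0$, this holds for every $\gamma\ge1$.
\item[(c)] Let $\bar\eta^{\rm res}$ be the bound of Lemma~\ref{lem:res} for any $\bar p\in Z$ and any trajectories in $Z$. Then $\eta_T^+-\eta_T^-\le2\bar\eta^{\rm res}$.
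\end{enumerate}
\end{corollary}
\begin{proof}
Part~(a) restates~\eqref{eq:main}. Trajectories in $Z$ have the same residuals for all compatible models, so Lemma~\ref{lem:res} gives the same bound for each of them. This proves $\eta_T^+\le\eta^{\rm res}$, and the rest of~(b) follows by comparing the formulas. It also shows that $e_T$ differs from $\norm{\bar p-p}$ by at most $\bar\eta^{\rm res}$ for every compatible model, which is~(c).
\end{proof}

By~(c), the enclosure is tight whenever $Z$ resolves the optimal trajectories, however inaccurate $p$ is. By Remark~\ref{rem:energy}, part~(a) also applies to estimates based on coercivity.

\subsection{Low-dimensional outputs}

Suppose now that $\dim Y<\infty$ and $C^*Y\subset Z$. Then $C$ can be stored offline, and only compatible models with $M'=M$ are relevant. We call them \emph{$C$-compatible}. Each of them has $\ph^*(T)=C^*q^*$ with $q^*=C(x^*(T)-x^T)$. Let $\cQ\subset Y$ be the closure of the set of all these $q^*$.

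For $q\in Y$ with $\norm q\le\rho_Y$, take $\sigma_u=0$ and define
\begin{gather*}
g_{\ell,\nu}(x,\ph)\coloneqq\ip{\ell}{C(x-x^T)-q}-\nu\norm{\ph-C^*q}^2,\\
d(q)\coloneqq-\inf\big\{\cU(w,g_{\ell,\nu}):\ w\text{ a weight},\ \norm\ell\le1,\ \nu\ge0\big\}.
\end{gather*}
This is again a convex program determined by the online data and $C$.

\begin{theorem}[Optimal error estimator for a known output operator]\label{thm:output}
Let Assumption~\ref{ass} hold, and let $\dim Y<\infty$ and $C^*Y\subset Z$. Then
\[
\dist(q,\cQ)\le d(q)\le(1+\kappa)\dist(q,\cQ)\qquad\text{for }\norm q\le\rho_Y,
\]
and $\cQ=\{q:\norm q\le\rho_Y,\ d(q)=0\}$. The supremum and the infimum of $e_T$ over all $C$-compatible models are
\[
\eta_C^+\coloneqq\max_{q\in\cQ}\norm{C^*q-p}\le\eta_T^+\qquad\text{and}\qquad\eta_C^-\coloneqq\min_{q\in\cQ}\norm{C^*q-p}\ge\eta_T^-.
\]
\end{theorem}
\begin{proof}
For a $C$-compatible model with Gramian $\Lambda'$, let $(x,\ph)$ solve~\eqref{eq:dyn} with $\ph(T)=C^*q$. Put $r(q)\coloneqq C(x(T)-x^T)-q$. This is an affine function of $q$ that vanishes at $q^*$, so
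\begin{equation}\label{eq:r}
r(q)=(I+C\Lambda'C^*)(q^*-q),\qquad 0\preceq C\Lambda'C^*\preceq\kappa I.
\end{equation}
In particular $\norm{q^*}\le\norm{r(0)}\le\rho_Y$.

We claim that $d(q)$ is the infimum of $\norm{r(q)}$ over all $C$-compatible models. Proposition~\ref{prop}(a) gives $\cU(w,g_{\ell,\nu})\ge\ip{\ell}{r(q)}\ge-\norm{r(q)}$, and hence $d(q)\le\norm{r(q)}$ for each model. Proposition~\ref{prop}(b) gives a pair with $g_{\ell,\nu}(x_T,\ph_T)\ge-d(q)$ for all $\ell$ and $\nu$. This means that $\ph_T=C^*q$ and $\norm{C(x_T-x^T)-q}\le d(q)$. Apply~\eqref{eq:xp} to the model $(A_j,N_j,M)$ with the approximations $x_j$, $\ph_j$ and $C^*q$. It shows that the residuals $r(q)$ of these models converge to $C(x_T-x^T)-q$, which proves the claim.

The assertions now follow from~\eqref{eq:r}, the compactness of $\cQ$ and Theorem~\ref{thm:main}.
\end{proof}

Finitely many values of $d$ determine $\eta_C^+$ to any accuracy. Take an $h$-net in the ball $\norm q\le\rho_Y$ and keep the points with $d(q)\le(1+\kappa)h$. Add $\sqrt m\,h$ to the maximum of $\norm{C^*q-p}$ over these points. By Theorem~\ref{thm:output}, the result lies between $\eta_C^+$ and $\eta_C^++\sqrt m(2+\kappa)h$. The size of the net grows exponentially with $\dim Y$.

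\subsection{Offline-online decomposition}\label{sec:offline}

Assume that $A=\sum_{i=1}^{Q_A}\theta_A^i(\mu;t)A_i$ and $N=\sum_{i=1}^{Q_N}\theta_N^i(\mu;t)N_i$, and that $M$ does not depend on $\mu$. Such a form of $N$ exists, for example, if $B$ is separable and $\dim U<\infty$. For $D=0$ we can take
\[
K=Z+MZ+\sum_i(A_iZ+A_i^*Z)+\sum_iN_iZ,\qquad\dim K\le(2+2Q_A+Q_N)\dim Z,
\]
for all parameters at once. In the setting of Remark~\ref{rem:energy} we add $WZ$.

Offline, one computes an orthonormal basis of $K$ and the matrices of the above operators as maps from $Z$ to $K$. Online, all coefficients of $\cH$, $\cV$ and $g$ are assembled from these matrices. Each maximum in~\eqref{eq:U} is the maximum of a quadratic polynomial over a Euclidean ball of dimension $2\dim K+4$, that is, a trust-region subproblem~\cite{MS}. No online operation involves the dimension of $X$.

The program~\eqref{eq:eta} need not be solved exactly, because every $(w,\theta)$ yields a reliable bound. It also suffices to use piecewise linear $\pi,\lambda$ and piecewise constant $\Theta$. Indeed, given a weight, interpolate $\pi$ and $\lambda$ on a uniform grid of width $h$. Replace $\Theta$ by its cell averages plus $O(h)I$, which keeps the constraints valid because $\Sigma$ is Lipschitz. The coefficients of $\cH$ then converge in $L^1$, and so $\cU$ converges. The values of the resulting finite-dimensional convex programs thus tend to $\eta(\sigma_T,\sigma_u)$ from above as $h\to0$. As in~\cite{KR}, errors from quadrature in time are not accounted for.

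\section{An example with explicit error bounds}\label{sec:example}

Let $X=\R^2$ with standard basis $b_1,b_2$, let $T=1$ and $Z=\operatorname{span}(b_1)$. For $0<\mu\le\pi/2$ and $c>0$ consider
\[
A=\begin{pmatrix}0&-\mu\\ \mu&0\end{pmatrix},\qquad B=b_1,\qquad R=1/c,\qquad C=b_1^\top,\qquad x^0=0,\qquad x^T=-b_1.
\]
We take $\omega=\beta=0$, $D=0$ and $m=C_1=1$. Galerkin projection onto $Z$ gives $\tph\equiv p=b_1/(1+c)$ and $\tx(t)=-ct\,p$. With $k_\mu\coloneqq\int_0^1\cos^2(\mu s)\dd s$, the exact solution has $q^*=1/(1+ck_\mu)$. Therefore
\[
e_T=\frac{c\,(1-k_\mu)}{(1+c)(1+ck_\mu)}.
\]

\paragraph{The optimal estimator is exact.} For a $C$-compatible model put $y(s)=\Psi'(1,1-s)^*b_1$ and $y_i=\ip{y}{b_i}$. Then $\norm y\le1$ and $\dot y_1=\ip{y}{Ab_1}=\mu y_2\ge-\mu(1-y_1^2)^{1/2}$. Since $y_1(0)=1$, we get $\arccos y_1(s)\le\mu s$, and so $y_1(s)\ge\cos(\mu s)\ge0$. From $c\,b_1b_1^\top=N_-\preceq N'\preceq cI$ it follows that
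\[
ck_\mu\le C\Lambda'C^*=\int_0^1\ip{N'(1-s)y(s)}{y(s)}\dd s\le c.
\]
Hence $\cQ\subset[1/(1+c),\,1/(1+ck_\mu)]$. The given model attains the right endpoint, and thus $\eta_C^+=e_T$.

\paragraph{The estimator of~\cite{KR} is arbitrarily larger.} We have $\hat\eta=0$, $\norm{r_{\rm ad}}=\mu/(1+c)$ and $\norm{r_{\rm pr}(t)}=\mu ct/(1+c)$. This gives $\Delta=\mu c/(1+c)$. Every valid $\gamma$ is at least one, because $(I+M\Lambda)^*b_2=b_2$. Using $k_\mu\ge1/2$ and $1-k_\mu\le\mu^2/3$, we obtain
\[
\frac{\eta^{\rm KR}}{\eta_C^+}\ge\frac{\mu\,(1+ck_\mu)}{1-k_\mu}\ge\frac{3(1+c/2)}{\mu},
\]
even for the smallest valid $\gamma$. The ratio is unbounded both as the reduced model becomes accurate and as the control becomes cheap.

\paragraph{Efficiency is impossible.} The operators $A-n\,b_2b_2^\top$, $n\in\mathbb N$, define $C$-compatible models with the same $N$ and $M$. For them $\dot y_2=-\mu y_1-ny_2$, so $|y_2|\le\mu/n$ and $y_1\to1$ uniformly as $n\to\infty$. Their errors tend to zero. A reliable estimator based on the online data takes one and the same value, at least $\eta_C^+>0$, on all these models. Its ratio to the true error therefore admits no bound in terms of the online data. This remains true if the estimator also knows $B$, $R$ and $C$ completely.

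\section{Conclusion and outlook}\label{sec:conclusion}

Under Assumption~\ref{ass}, we have determined what the online data of a fully reduced model imply about its error. The sharp upper and lower bounds come from convex programs of reduced size and involve no unknown constant. Since efficiency cannot hold in general, the quotient $\eta_T^+/\eta_T^-$ takes its place. When $\eta_T^->0$, it is the smallest overestimation factor that a reliable estimator can guarantee from these data.

Two questions remain open. First, if $B$ has low rank, then $N$ can be stored completely. The bounds remain reliable with $N$ in place of $N_\pm$, provided $K$ contains the range of $N$, but our proof of optimality does not cover this case. Second, fast methods for finding nearly optimal weights, for instance by reusing those of nearby parameters, have yet to be developed and tested.

\begin{thebibliography}{99}
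\bibitem{AKV} B.~Azmi, M.~Kartmann, S.~Volkwein. Stabilization of parabolic time-varying PDEs using certified reduced-order receding horizon control. arXiv:2508.16801.
\bibitem{BHG} N.~Bousselmi, J.~M.~Hendrickx, F.~Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. arXiv:2302.08781.
\bibitem{BBSC} A.~M.~Burohman, B.~Besselink, J.~M.~A.~Scherpen, M.~K.~Camlibel. From data to reduced-order models via generalized balanced truncation. arXiv:2109.11685.
\bibitem{CBH} A.~Couthures, G.~Bianchin, J.~M.~Hendrickx. Worst-case finite-horizon analysis of perturbed LQR via performance estimation problem. arXiv:2610.29910.
\bibitem{DG} S.~Dietze, M.~A.~Grepl. Reduced order model predictive control for parametrized parabolic partial differential equations. arXiv:2111.00597.
\bibitem{DT} Y.~Drori, M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145 (2014).
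\bibitem{FIV} G.~Fabrini, L.~Iapichino, S.~Volkwein. Reduced-order greedy controllability of finite dimensional linear systems. \emph{IFAC-PapersOnLine} 51 (2018).
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953).
\bibitem{GW} M.~Golomb, H.~F.~Weinberger. Optimal approximation and error bounds. In: \emph{On Numerical Approximation}, University of Wisconsin Press, 1959.
\bibitem{HO} B.~Haasdonk, M.~Ohlberger. Efficient reduced models and a posteriori error estimation for parametrized dynamical systems by offline/online decomposition. \emph{Math. Comput. Model. Dyn. Syst.} 17 (2011).
\bibitem{KG} M.~K\"archer, M.~A.~Grepl. A posteriori error estimation for reduced order solutions of parametrized parabolic optimal control problems. \emph{ESAIM: M2AN} 48 (2014).
\bibitem{KV} M.~Kartmann, S.~Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479.
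\bibitem{KLM} H.~Kleikamp, M.~Lazar, C.~Molinari. Be greedy and learn: efficient and certified algorithms for parametrized optimal control problems. arXiv:2307.15590.
\bibitem{KLMu} H.~Kleikamp, M.~Lazar, J.~R.~Mu\~noz. Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226.
\bibitem{KR} H.~Kleikamp, L.~Renelt. Two-stage model reduction approaches for the efficient and certified solution of parametrized optimal control problems. arXiv:2408.15900.
\bibitem{Krein} M.~G.~Kre\u{\i}n. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications~I. \emph{Mat. Sbornik} 20 (1947).
\bibitem{LZ} M.~Lazar, E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica} 74 (2016).
\bibitem{Zeno} B.~Misra, E.~C.~G.~Sudarshan. The Zeno's paradox in quantum theory. \emph{J. Math. Phys.} 18 (1977).
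\bibitem{MS} J.~J.~Mor\'e, D.~C.~Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4 (1983).
\bibitem{PELQR} Performance estimation reveals worst-case limitations of finite-horizon LQR. Preprint, arXiv:2612.24277.
\bibitem{SMMAP} P.~Seiler, R.~M.~Moore, C.~Meissen, M.~Arcak, A.~Packard. Finite horizon robustness analysis of LTV systems using integral quadratic constraints. arXiv:1711.07248.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. arXiv:1502.05666.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop}(b)}\label{app}

A minimax argument first produces a curve of moments that satisfies certain balance laws. We then realize this curve approximately by trajectories of compatible models. Pairs of vectors are identified with linear maps on $\R^2$ and written in bold, so that $\by^*S\by=[S](\by)$.

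\subsection{Steering by self-adjoint damping}

Strong damping outside a moving plane drags a trajectory along with the plane at almost no loss of norm. This mechanism is akin to the quantum Zeno effect~\cite{Zeno}. We need a version that steers a forward and a backward equation with the same operator. Let $\Ipm\coloneqq\diag(-1,1)$.

\begin{lemma}[Realization of a Gram matrix evolution]\label{lem:steer}
Let $V$ be a Euclidean space with $3\le\dim V<\infty$. Let $\Gamma$ be a Lipschitz function on $[0,T]$ whose values are positive definite $2\times2$ matrices. Let $\be,\bff\in L^\infty(0,T;V^2)$ and $\be_T\in V^2$ satisfy
\[
\be^*\be=\Gamma,\qquad\be^*\bff+\bff^*\be=\dot\Gamma\quad\text{a.e.},\qquad\be_T^*\be_T=\Gamma(T).
\]
For every $\varepsilon>0$ there are a Lipschitz function $\be_\varepsilon$ and operators $S(t)\succeq0$ on $V$, of class $L^\infty$, with
\[
\be_\varepsilon(0)^*\be_\varepsilon(0)=\Gamma(0),\quad\be_\varepsilon(T)=\be_T,\quad
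\norm{\be_\varepsilon-\be}_{L^2}\le\varepsilon,\quad\norm{\dot\be_\varepsilon-\bff-S\be_\varepsilon\Ipm}_{L^1}\le\varepsilon.
\]
\end{lemma}
\begin{proof}
Let the $2\times2$ matrix $\Phi$ solve $\dot\Phi=\Phi\Gamma^{-1}\be^*\bff$ with $\Phi(0)=\Gamma(0)^{1/2}$. Both $\Phi^*\Phi$ and $\Gamma$ solve the linear equation $\dot\Omega=\Omega\Gamma^{-1}\be^*\bff+\bff^*\be\Gamma^{-1}\Omega$ with the same initial value. Hence $\Phi^*\Phi=\Gamma$. It follows that $\bv\coloneqq\be\Phi^{-1}$ is an orthonormal pair and that $\dot\Phi=\bv^*\bff$.

Any two orthonormal pairs $(v_1,v_2)$ and $(v_1',v_2')$ can be joined by a Lipschitz path $\bar\bv$ of orthonormal pairs with $\bar\bv^*\dot{\bar\bv}=0$. To see this, choose a unit vector $n$ orthogonal to $v_2$ and $v_2'$. Move $v_1$ to $n$ in the unit sphere of $v_2^\perp$. Then move $v_2$ to $v_2'$ in the unit sphere of $n^\perp$, and finally $n$ to $v_1'$ in the unit sphere of $(v_2')^\perp$. These spheres are connected since $\dim V\ge3$. In each stage one vector is fixed, and the velocity of the other is orthogonal to both.

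Approximate $\bv$ in $L^2$ by a step function whose values are orthonormal pairs, and join successive values by such paths on short intervals. This gives a Lipschitz function $\bar\bv$, as close to $\bv$ in $L^2$ as we wish, with
\[
\bar\bv^*\bar\bv=I,\qquad\bar\bv^*\dot{\bar\bv}=0,\qquad\bar\bv(T)=\be_T\Phi(T)^{-1}.
\]
Put $\bar\be=\bar\bv\Phi$ and $\Pi=I-\bar\bv\bar\bv^*$. Then $\bar\bv^*(\dot{\bar\be}-\bff)=(\bv-\bar\bv)^*\bff$ and $\Pi\bar\be=0$.

Next choose a Lipschitz function $\bh$ with $\bh(0)=\bh(T)=0$ that is close to $\dot{\bar\be}-\bff$ in $L^1$. For $k>0$ set
\[
\be_\varepsilon=\bar\be+k^{-1}\Pi\bh\Ipm,\qquad S=k\Pi.
\]
The conditions at $0$ and $T$ hold, and $S\be_\varepsilon\Ipm=\Pi\bh$. Therefore
\[
\dot\be_\varepsilon-\bff-S\be_\varepsilon\Ipm=\bar\bv(\bv-\bar\bv)^*\bff+\Pi(\dot{\bar\be}-\bff-\bh)+k^{-1}\tfrac{\mathrm d}{\mathrm dt}(\Pi\bh)\Ipm.
\]
Both estimates follow by choosing first $\bar\bv$, then $\bh$, and finally $k$.
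\end{proof}

\subsection{The minimax argument}

We use the following form of Fan's theorem~\cite{Fan}. Let $\mathcal L$ be a real function on the product of a nonempty compact convex subset of a Hausdorff topological vector space and a nonempty convex set. If $\mathcal L$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max\inf\mathcal L=\inf\max\mathcal L$.

Our first variable consists of a measurable curve $s=(\xi,\psi,G)\colon[0,T]\to\cM$, a measurable symmetric $2\times2$ matrix function $\sN$ with $0\preceq\sN\preceq c\rho^2I$, and a point $s_T=(\xi_T,\psi_T,G_T)\in\cM$. These triples form a bounded, closed and convex subset of the product of an $L^2$-space and a finite-dimensional space. This set is weakly compact. The second variable consists of $(\pi,\lambda)$ as in~\eqref{eq:weights}, matrix functions $\Theta_1,\Theta_2\succeq0$ of class $L^\infty$, and $\theta$. Define
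\begin{align*}
\mathcal L\coloneqq{}&\pi_1(0)\norm{x^0}^2+2\ip{\lambda_1(0)}{x^0}+g_\theta(s_T)-\cV(T,s_T)\\
&+\int_0^T\Big(\cF(t,s)-\tr(\Sigma\sN)+\tr\big(\Theta_1([N_+](s)-\sN)\big)+\tr\big(\Theta_2(\sN-[N_-](s))\big)\Big)\dd t.
\end{align*}
Here $[N_-](s)=[N_-](\xi,\psi)$ and $[N_+](s)=cG-[(cI-N)_Z](\xi,\psi)$. In the first variable, $\mathcal L$ is affine up to negative semidefinite quadratic forms in $(\xi,\psi)$. It is thus concave and continuous, and hence weakly upper semicontinuous. It is convex in the second variable.

We check that $\max\mathcal L\ge\eta$ for each value of the second variable. The maximum can be taken pointwise in time, since the integrand is bounded, measurable in $t$ and continuous on a compact set. The matrix $\sN$ enters through $\tr(\sR\sN)$ with $\sR=\Theta_2-\Theta_1-\Sigma$. Split $\sR=\sR_+-\sR_-$ into its positive and negative parts. Then the maximum over $\sN$ is $c\rho^2\tr\sR_+$.

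Put $\Theta=\Theta_1+\sR_+$. Since $\Theta+\Sigma=\Theta_2+\sR_-\succeq0$, the triple $w=(\pi,\lambda,\Theta)$ is a weight. On $\cM$ we have $[N_+]\preceq c\rho^2I$ and $[N_-]\succeq0$, and so
\[
\cH\le\cF+\tr(\Theta_1[N_+])-\tr(\Theta_2[N_-])+c\rho^2\tr\sR_+.
\]
Thus $\max\mathcal L\ge\cU(w,g_\theta)\ge\eta$.

By Fan's theorem there is a triple $(s,\sN,s_T)$, fixed from now on, with $\mathcal L\ge\eta$ for all values of the second variable. Write
\[
\mathcal L=g_\theta(s_T)+\sigma_u\mathcal I+\mathcal L_1,\qquad
\mathcal I\coloneqq\int_0^T\big(\sN_{22}+\ip{N\tph}{\tph-2\psi}\big)\dd t.
\]
The term $\mathcal L_1$ is linear in $(\pi,\lambda,\Theta_1,\Theta_2)$, and these variables range over a cone. Consequently $\mathcal L_1\ge0$ on this cone, and
\begin{equation}\label{eq:value}
\inf_\theta g_\theta(s_T)+\sigma_u\mathcal I\ge\eta.
\end{equation}

\subsection{Balance laws for the moments}

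Varying $\Theta_1$ and $\Theta_2$ alone gives
\begin{equation}\label{eq:Nbetween}
[N_-](s)\preceq\sN\preceq[N_+](s)\qquad\text{a.e.}
\end{equation}
Define Lipschitz functions $\hat x,\hat\ph$ with values in $Z$ and a symmetric matrix function $\bar G$ by
\begin{equation}\label{eq:balance}
\begin{aligned}
\dot{\hat x}&=P(A\xi-N\psi),&\hat x(0)&=x^0,\\
-\dot{\hat\ph}&=PA^*\psi,&\hat\ph(T)&=P\psi_T,\\
\dot{\bar G}_{11}&=2\omega\bar G_{11}-2\ip{D_*\xi}{\xi}-2\beta\sN_{11}-2\sN_{12},\qquad&\bar G_{11}(0)&=\norm{x^0}^2,\\
-\dot{\bar G}_{22}&=2\omega\bar G_{22}-2\ip{D_*\psi}{\psi}-2\beta\sN_{22},&\bar G_{22}(T)&=(G_T)_{22},\\
-\dot{\bar G}_{12}&=\sN_{22},&\bar G_{12}(T)&=(G_T)_{12}.
\end{aligned}
\end{equation}
Take $\Theta_1=\Theta_2=0$ and apply the fundamental theorem of calculus to
\[
\pi_1\bar G_{11}-\pi_2\bar G_{22}+2\pi_3\bar G_{12}+2\ip{\lambda_1}{\hat x}+2\ip{\lambda_2}{\hat\ph}.
\]
Subtracting the resulting identity from $\mathcal L_1$ and using~\eqref{eq:weights} yields
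\begin{align*}
0\le\mathcal L_1={}&\int_0^T\Big((\dot\pi_1+2\omega\pi_1)(G_{11}-\bar G_{11})-(\dot\pi_2-2\omega\pi_2)(G_{22}-\bar G_{22})\Big)\dd t\\
&+2\int_0^T\Big(\dot\pi_3(G_{12}-\bar G_{12})+\ip{\dot\lambda_1}{\xi-\hat x}+\ip{\dot\lambda_2}{\psi-\hat\ph}\Big)\dd t\\
&+\pi_1(T)\big(\bar G_{11}(T)-(G_T)_{11}\big)+2\ip{\lambda_1(T)}{\hat x(T)-\xi_T}.
\end{align*}
The quantities $\dot\pi_3$, $\dot\lambda_1$, $\dot\lambda_2$ and $\lambda_1(T)$ can be chosen freely. Hence
\begin{equation}\label{eq:equalities}
G_{12}=\bar G_{12},\quad P\xi=\hat x,\quad P\psi=\hat\ph\quad\text{a.e.},\qquad P\xi_T=\hat x(T).
\end{equation}
Let $f\in L^\infty(0,T)$ be nonnegative. The solution of $\dot\pi_1+2\omega\pi_1=-f$ with any $\pi_1(T)\ge0$ is nonnegative. So is the solution of $\dot\pi_2-2\omega\pi_2=f$ with $\pi_2(0)=0$. Testing with these functions gives
\begin{equation}\label{eq:inequalities}
\bar G_{11}\ge G_{11},\quad\bar G_{22}\ge G_{22}\quad\text{a.e.},\qquad\bar G_{11}(T)\ge(G_T)_{11}.
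\end{equation}

For $\delta\ge0$ put
\[
G^\delta(t)\coloneqq\bar G(t)+\delta\diag\Big(\exp\int_0^t2\omega,\ \exp\int_t^T2\omega\Big).
\]
This function solves the differential equations for $\bar G$ in~\eqref{eq:balance}. By~\eqref{eq:equalities} and~\eqref{eq:inequalities} we have $G^\delta(T)\succeq G_T$. For $\delta>0$ there is also $\delta'>0$ with $G^\delta\succeq G+\delta'I$ almost everywhere.

\subsection{Construction of the compatible models}

Let $\iota$ be an isometry from $\R^2$ into the summand $\R^3$ of $X_*$. For $\delta\ge0$ define
\[
\by_T^\delta\coloneqq(\xi_T,\psi_T)+\iota\big(G^\delta(T)-[I](\xi_T,\psi_T)\big)^{1/2},\qquad(x_T,\ph_T)\coloneqq\by_T^0.
\]
Then $\by_T^\delta\to(x_T,\ph_T)$ as $\delta\to0$. The moments of $(x_T,\ph_T)$ differ from $s_T$ at most in the entry $\norm{x_T}^2$, on which elements of $\cG$ do not depend. Thus~\eqref{eq:value} is the inequality claimed in Proposition~\ref{prop}(b).

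Now fix $\delta>0$ and set
\[
\by=(x,\ph)\coloneqq(\xi,\psi)+\iota\big(G^\delta-[I](\xi,\psi)\big)^{1/2}.
\]
This function is bounded and measurable, and $\by^*\by=G^\delta$.

\paragraph{The control term.} Let $N_\Delta=N_+-N_-\succeq0$ on $X_*$, and put $\mathsf B=\by^*N_\Delta\by$ and $\mathsf C=\sN-\by^*N_-\by$. We have $\by^*N_-\by=[N_-](s)$ and $\by^*N_+\by=[N_+](s)+c(G^\delta-G)$. By~\eqref{eq:Nbetween}, $0\preceq\mathsf C\preceq\mathsf B-c\delta'I$. Define
\[
N'\coloneqq N_-+N_\Delta\by\,\mathsf B^{-1}\mathsf C\mathsf B^{-1}\by^*N_\Delta.
\]
Then $\by^*N'\by=\sN$ and $0\preceq N'-N_-\preceq N_\Delta\by\mathsf B^{-1}\by^*N_\Delta\preceq N_\Delta$. Hence $N'$ satisfies~\eqref{eq:cm} and equals $N$ on $Z$. Moreover,
\begin{equation}\label{eq:running}
\int_0^T\ip{N'(\ph-\tph)}{\ph-\tph}\dd t=\mathcal I.
\end{equation}

\paragraph{The state operator.} With $J=\frac12(A-A^*)$ let
\[
A^\flat\coloneqq\omega I-D_*-\beta N'+(JP+PJ-PJP).
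\]
The term in parentheses is skew-adjoint and equals $J$ on $Z$. The remaining part is self-adjoint and equals $\frac12(A+A^*)$ on $Z$. So $A^\flat$ and its adjoint agree with $A$ and $A^*$ on $Z$. If $S(t)\succeq0$ vanishes on $Z$, then $(A^\flat-S,N')$ is compatible, because the operator in~\eqref{eq:H} becomes $H_Z+S\succeq0$. If $A$ is self-adjoint, so is $A^\flat-S$.

\paragraph{The trajectories.} Let $\mathcal A(v_1,v_2)\coloneqq(A^\flat v_1-N'v_2,\,-A^{\flat*}v_2)$. Both $\by$ and $\mathcal A\by$ have components in $K\oplus\R^3$. From~\eqref{eq:balance}, \eqref{eq:equalities} and $\by^*N'\by=\sN$ we obtain
\[
P\by=(\hat x,\hat\ph),\qquad P\mathcal A\by=(\dot{\hat x},\dot{\hat\ph}),\qquad\by^*\mathcal A\by+(\mathcal A\by)^*\by=\dot G^\delta.
\]
In the last identity, the diagonal entries on the left are $2\ip{A^\flat x}{x}-2\sN_{12}$ and $-2\ip{A^\flat\ph}{\ph}$, and the off-diagonal entry is $-\sN_{22}$.

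Let $V$ be the orthogonal complement of $Z$ in $K\oplus\R^3$, and set
\[
\be=(I-P)\by,\qquad\bff=(I-P)\mathcal A\by,\qquad\be_T=(I-P)\by_T^\delta,\qquad\Gamma=G^\delta-[I](\hat x,\hat\ph).
\]
The three identities give $\be^*\be=\Gamma$ and $\be^*\bff+\bff^*\be=\dot\Gamma$. Since $P\by_T^\delta=(\hat x(T),\hat\ph(T))$, we also have $\be_T^*\be_T=\Gamma(T)$. The function $\Gamma$ is Lipschitz and satisfies $\Gamma\succeq\delta'I$ almost everywhere, hence everywhere. Lemma~\ref{lem:steer} therefore provides $\be_\varepsilon$ and $S$.

Extend $S$ by zero to $X_*$ and put $\by_\varepsilon=(x_\varepsilon,\ph_\varepsilon)\coloneqq(\hat x,\hat\ph)+\be_\varepsilon$. Then $\by_\varepsilon(T)=\by_T^\delta$ and $\norm{x_\varepsilon(0)-x^0}^2=\Gamma_{11}(0)=\delta$. The defect of $\by_\varepsilon$ in the differential equations~\eqref{eq:dyn} for $(A^\flat-S,N')$ is
\[
\dot\by_\varepsilon-\mathcal A\by_\varepsilon-S\by_\varepsilon\Ipm=\big(\dot\be_\varepsilon-\bff-S\be_\varepsilon\Ipm\big)+\mathcal A(\be-\be_\varepsilon).
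\]
Since $\mathcal A$ is bounded and independent of $\varepsilon$, the defect tends to zero in $L^1$ as $\varepsilon\to0$. Also $\ph_\varepsilon\to\ph$ in $L^2$, so the integral in~\eqref{eq:running} formed with $\ph_\varepsilon$ tends to $\mathcal I$.

Take $\delta=1/j$ and then $\varepsilon$ so small that both deviations are at most $1/j$. The pairs $(A_j,N_j)=(A^\flat-S,N')$ and the trajectories $(x_j,\ph_j)=\by_\varepsilon$ have all the required properties.\qed

\end{document}
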